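\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\gs}{\hat g_{\mathrm{SMC}}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Ko}{K_{\mathrm{ord}}}

\title{A Short Proof of Additive Variance\\ for SMC-Corrected Enrichment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hints make rewarding rollouts more frequent in reinforcement learning, but the importance weights that remove the resulting bias can have variance exponential in the response length.
Kim and Barke showed that a sequential Monte Carlo (SMC) corrector is unbiased and, under stability and particle-order assumptions, has variance that accumulates additively.
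We give a one-page proof of this result, with the same assumptions and constants.
It rests on two observations.
Resampling conserves the total selection weight exactly, so a resampling check and the following token can be bounded as a single step.
Also, systematic resampling evaluates a shifted Riemann sum, which always lies within half the total variation of the trapezoid sum, so offspring counts need not be analyzed at all.
One inequality then yields the bounds on both the weights and the gradient.
\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards improves a policy $\pi_\theta$ by estimating the gradient of its expected reward $R$:
\begin{equation}
g=\e_{x\sim\pi_\theta}\bigl[R(x)\nabla_\theta\log\pi_\theta(x)\bigr].
\end{equation}
If successes are rare, one can draw responses from an \emph{enriched} policy $q_\theta$, such as the same model given a hint.
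The mean update then becomes
\begin{equation}
u=\e_{x\sim q_\theta}\bigl[R(x)\nabla_\theta\log\pi_\theta(x)\bigr]
 =\e_{x\sim\pi_\theta}\Bigl[\tfrac{q_\theta(x)}{\pi_\theta(x)}R(x)\nabla_\theta\log\pi_\theta(x)\Bigr].
\end{equation}
Weighting each response by $\pi_\theta(x)/q_\theta(x)$ restores $g$.
That weight has one factor per token, however, and its variance can grow exponentially in the length $l$.

\citet{kim} control this growth by resampling a population of $N$ partial responses during generation.
Their main mathematical result, proved in their Appendix~B.2, is that the resulting estimator is unbiased and obeys an explicit variance bound, which is linear in $l$ in the regime $l=O(N)$ when the other parameters stay bounded.
The proof follows $2l-1$ separate operations.
It bounds generation and resampling errors for the gradient, and then for the weights.
The correlated offspring of systematic resampling are handled by rounding cumulative counts, summing by parts, and applying the triangle inequality in $L^2$.
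This suggests a question:

\begin{center}
\textit{Can the whole bound be read off from a single estimate for a single token?}
\end{center}

We show that it can.
After stating the result (Section~\ref{sec:setting}), we explain the two simplifications (Section~\ref{sec:ideas}):
(\emph{i})~a conserved weight merges resampling with generation, and
(\emph{ii})~a deterministic comparison with the trapezoid rule replaces the analysis of offspring counts.
Appendix~\ref{app:proof} contains the complete proof, which uses only the triangle inequality and basic properties of variance.
The estimator and the theorem are due to Kim and Barke; our contribution is the argument.

\section{How SMC Corrects Enriched Rollouts}
\label{sec:setting}

\textbf{Setting and notation.}
We fix one problem and the parameters $\theta$, and write $\pi,q$ for the two policies.
The vocabulary is finite and the policies have the same support; only prefixes in this support are considered.
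All responses have length $l$, after padding with a token that has probability $1$ under both policies and zero score.
For a prefix $s$ and a token $a$, let
\[
\omega(a\mid s)=\frac{\pi(a\mid s)}{q(a\mid s)},
\qquad
m(s)=\e_{x\sim\pi}\bigl[R(x)\nabla_\theta\log\pi(x)\bigm| x\text{ begins with }s\bigr].
\]
Thus $m(\emptyset)=g$.
For a random vector $Y$, we write $\Var Y=\e\norm{Y-\e Y}^2$.

\subsection{Generating a population in rounds}

Each of $N$ particles carries a prefix $s_i$, a \emph{correction weight} $W_i$, and an \emph{enrichment weight} $B_i=B(s_i)$, where $B$ is a given positive function.
Initially $s_i=\emptyset$ and $W_i=1$.
Given a threshold $0<\tau\le1$, the corrector performs $l$ rounds of two operations.

\begin{enumerate}
\item \emph{Check.}
Put $Z=\frac1N\sum_iW_iB_i$.
Leave the population unchanged if its effective sample size (ESS) is at least $\tau N$, that is, if
\begin{equation}
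\sum_i(W_iB_i)^2\le NZ^2/\tau .
\label{eq:ess}
\end{equation}
Otherwise resample systematically.
Partition $[0,N]$ into consecutive intervals $I_1,\dots,I_N$ of lengths $W_iB_i/Z$, and draw a fresh uniform $U\in[0,1)$.
For $j=1,\dots,N$, child $j$ receives the prefix $s_i$ and the correction weight $Z/B_i$, where $I_i$ is the interval containing $t_j=j-1+U$.
\item \emph{Extend.}
Independently, each particle draws $a\sim q(\cdot\mid s)$ at its prefix $s$, appends $a$, and multiplies its correction weight by $\omega(a\mid s)$.
\end{enumerate}

The order of the parents may depend on the history in any way.
The first check never fires, so this is the schedule of \citet{kim}, who check after every token but the last.
From the completed responses $x_i$, the corrector returns
\[
\gs=\frac1N\sum_{i=1}^NW_i\,R(x_i)\nabla_\theta\log\pi(x_i).
\]

\subsection{Stating the additive bound}

\textbf{Assumptions.}
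The variance bound uses the four conditions of \citet{kim}.
\begin{itemize}
\item[(A1)] $\Var_{a\sim q(\cdot\mid s)}[\omega(a\mid s)]\le v$ at every prefix $s$.
\item[(A2)] $0<b_{\min}\le B(s)\le b_{\max}$ at every prefix $s$. Set $\rho=b_{\max}/b_{\min}$.
\item[(A3)] $\norm{R(x)\nabla_\theta\log\pi(x)}\le H$ for every response $x$.
\item[(A4)] Whenever a check fires, both $f=m$ and the constant function $f=1$ satisfy
\[
\sum_{i=1}^{N-1}\norm{\frac{f(s_{i+1})}{B_{i+1}}-\frac{f(s_i)}{B_i}}\le V_f,
\]
where $V_m=2\sqrt{\Ko N}\,H/b_{\min}$ and $V_1=\sqrt{\Ko N}\,(1/b_{\min}-1/b_{\max})$ for a constant $\Ko>0$.
\end{itemize}

\begin{theorem}[\citealp{kim}]
\label{thm:main}
The estimator satisfies $\e[\gs]=g$, with no need for \textup{(A1)--(A4)}.
Under \textup{(A1)--(A4)}, define
\[
c_m=\frac{\rho^2H^2}{N}\Bigl(\frac{1+v}{\tau}+\Ko\Bigr),
\qquad
c_1=\frac1N\Bigl(\frac{\rho^2v}{\tau}+\frac{\Ko(\rho-1)^2}{4}\Bigr).
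\]
Then the mean correction weight $\Wb_k$ after $k$ rounds satisfies $\e[\Wb_k^2]\le(1+c_1)^k$, and
\begin{equation}
\e\norm{\gs-g}^2\;\le\;c_m\sum_{k=0}^{l-1}(1+c_1)^k\;\le\;c_m\,l\,e^{c_1l}.
\label{eq:main}
\end{equation}
\end{theorem}

The last expression is exactly the bound of Kim and Barke, and the middle one is a slight refinement.
The variance is therefore $O(H^2l/N)$ when $\rho$, $v$, $1/\tau$, $\Ko$ and $c_1l$ are bounded.

\section{Bounding a Whole Round at Once}
\label{sec:ideas}

\subsection{Conservation: merging the check with the next token}

The mean correction weight is an awkward unit in which to measure errors.
Resampling changes it randomly, so a token's error, measured in this unit, depends on the outcome of the preceding check.
The mean selection weight $Z$ has no such defect.
Every child has $WB=Z$, so inequality~\eqref{eq:ess} holds after \emph{every} check, with the value of $Z$ computed \emph{before} it.
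Both errors in a round are thus bounded by multiples of the same known number $Z^2$, and we can simply add them.

\subsection{Quadrature: resampling without offspring counts}

Given a function $f$ on prefixes, let $\varphi$ be the step function equal to $f(s_i)/B_i$ on $I_i$.
Up to the factor $Z/N$, the weighted average of $f$ is the integral of $\varphi$ before resampling, and the Riemann sum $\sum_j\varphi(t_j)$ afterwards.
The common shift $U$ correlates the terms of this sum.
We can ignore the correlations because, for every $U$, the sum lies in one fixed ball.
Its center is the trapezoid sum of $\varphi$, and its radius is half the total variation bounded in (A4).

\begin{example}[A random mean weight and a conserved product]
Take $N=2$, $\tau=1$, correction weights $(1,1)$ and enrichment weights $(1,3)$.
Then $Z=2$, the check fires, and the intervals have lengths $1/2$ and $3/2$.
The children have correction weights $(2,2/3)$ or $(2/3,2/3)$, each with probability $1/2$.
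Their mean weight is $4/3$ or $2/3$, but every product $WB$ equals $2$.
For $f=1$, the step function drops from $1$ to $1/3$, so its variation is $2/3$ and its trapezoid sum is $1$.
Both outcomes lie exactly on the boundary of the ball of radius $1/3$ about $1$.
\end{example}

Together, the two observations show that round $k+1$ adds conditional variance at most $c_f\Wb_k^2$ to the weighted average of $f$.
The choice $f=1$ controls the weights, and the choice $f=m$ then gives~\eqref{eq:main}.

\section{Discussion and Related Work}

\textbf{Variance of particle estimators.}
The closest work is \citet{kim}.
We retain their function $m$, their use of the ESS to bound squared weights, and their remark that the gradient calculation also applies to the constant $1$.
Following conditional expectations along a martingale is standard in SMC; see \citet{webber}.
\citet{whiteley} analyze selection and mutation as one step and derive linear-in-time variance bounds from ESS control.
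Their framework requires conditionally independent ancestors, which excludes systematic resampling, as \citet{finke} point out.
Selection by an additional weight such as $B$ goes back to \citet{pitt}.

\textbf{Resampling and quadrature.}
\citet{douc} show that the variance of systematic resampling \citep{carpenter} need not vanish as $N$ grows if the parents are badly ordered.
\citet[Section~4.1]{gerber} relate ordered resampling to total variation through the Koksma--Hlawka inequality.
Our comparison is a Riemann-sum form of Dragomir's trapezoid inequality for functions of bounded variation \citep[see][]{cerone}, followed by the usual argument for Popoviciu's variance inequality.
These tools are classical, and the proof below derives what it needs of them.

\section{Conclusion}

The additive variance bound for SMC correction follows from one estimate per token, applied to two functions.
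The particle-order condition enters only as the radius of a ball, and can be dropped if the children use independent shifts (Appendix~\ref{app:scope}).
We do not address whether that condition holds for systematic resampling of real language-model rollouts.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\newpage
\appendix

\section{Proof of Mean Preservation and the Additive Bound}
\label{app:proof}

Let $f$ be $m$ or $1$, and let $M_k(f)=\frac1N\sum_iW_if(s_i)$ after $k$ rounds.
Then $M_0(f)=f(\emptyset)$, $M_k(1)=\Wb_k$ and $M_l(m)=\gs$.
For a token $a\sim q(\cdot\mid s)$,
\begin{equation}
\e\bigl[\omega(a\mid s)f(sa)\bigr]=\sum_a\pi(a\mid s)f(sa)=f(s),
\qquad
\Var\bigl[\omega(a\mid s)f(sa)\bigr]\le\sigma_f^2 .
\label{eq:token}
\end{equation}
Here $\sigma_1^2=v$ by (A1), and $\sigma_m^2=(1+v)H^2$ because $\e[\omega^2]\le1+v$ and $\norm m\le H$.

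\paragraph{Bounding one round.}
Write $\e_k$ and $\Var_k$ for moments given the first $k$ rounds and the order of the particles.
This fixes $Z$ and whether the next check fires.
Primes denote the population just after that check, and $M'=\frac1N\sum_jW'_jf(s'_j)$.

If the check fires, put $\varphi(t)=f(s_i)/B_i$ for $t\in I_i$, so that $M'=\frac ZN\sum_j\varphi(t_j)$.
Each $t_j$ is uniform on $[j-1,j)$, and hence
\[
\e_kM'=\frac ZN\int_0^N\varphi(t)\,dt=\frac ZN\sum_i\frac{W_iB_i}{Z}\cdot\frac{f(s_i)}{B_i}=M_k(f).
\]
The trapezoid sum $T=\frac12\sum_j\bigl(\varphi(j-1)+\varphi(j)\bigr)$ does not depend on $U$.
The points $0\le t_1\le1\le t_2\le\dots\le t_N\le N$ meet the intervals $I_i$ in order, so the triangle inequality and (A4) give
\begin{equation}
\Bigl\lVert\sum_j\varphi(t_j)-T\Bigr\rVert
\le\frac12\sum_j\Bigl(\norm{\varphi(t_j)-\varphi(j-1)}+\norm{\varphi(j)-\varphi(t_j)}\Bigr)
\le\frac{V_f}{2}.
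\label{eq:trap}
\end{equation}
A variance is at most the mean squared distance from any fixed point.
Thus $\e_kM'=M_k(f)$ and $\Var_kM'\le Z^2V_f^2/(4N^2)$.
Both statements also hold if the check does not fire, since then $M'=M_k(f)$.

In either case $\sum_j(W'_jB'_j)^2\le NZ^2/\tau$: either~\eqref{eq:ess} held, or every product now equals $Z$.
Given the primed population, the new tokens are independent.
By~\eqref{eq:token}, $M_{k+1}(f)$ then has mean $M'$ and variance at most
$\sigma_f^2N^{-2}\sum_j(W'_j)^2\le\sigma_f^2Z^2/(\tau Nb_{\min}^2)$.
The law of total variance and $Z\le b_{\max}\Wb_k$ yield
\begin{equation}
\e_kM_{k+1}(f)=M_k(f),
\qquad
\Var_kM_{k+1}(f)\le Z^2\Bigl(\frac{\sigma_f^2}{\tau Nb_{\min}^2}+\frac{V_f^2}{4N^2}\Bigr)\le c_f\Wb_k^2 .
\label{eq:round}
\end{equation}
For the last step, substituting $\sigma_f$ and $V_f$ shows that $b_{\max}^2$ times the bracket is exactly $c_f$.

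\paragraph{Adding up the rounds.}
The identity in~\eqref{eq:round} used none of (A1)--(A4), and it gives $\e[\gs]=g$ and $\e[\Wb_k]=1$.
By~\eqref{eq:round} and the law of total variance,
\[
\Var M_{k+1}(f)\le\Var M_k(f)+c_f\,\e[\Wb_k^2].
\]
For $f=1$, adding $1$ to both sides gives $\e[\Wb_{k+1}^2]\le(1+c_1)\e[\Wb_k^2]$, so $\e[\Wb_k^2]\le(1+c_1)^k$.
For $f=m$, summing over $k=0,\dots,l-1$ gives
\[
\e\norm{\gs-g}^2\le c_m\sum_{k=0}^{l-1}(1+c_1)^k\le c_m\,l\,e^{c_1l}.
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Consequences and Scope of the Bound}
\label{app:scope}

\paragraph{Recovering the companion bounds.}
Two further estimates of \citet{kim} follow at once.
If $B=1$, then (A4) is automatic for $f=1$, and that case of the proof gives $\Var\Wb_l\le(1+v/(\tau N))^l-1$ from (A1) alone.
Under (A1)--(A4), the inequality $\norm{\gs}\le H\Wb_l$ gives
\[
\e\norm{\gs-g}^2\le H^2\,\e[\Wb_l^2]-\norm g^2\le H^2(1+c_1)^l-\norm g^2 .
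\]

\paragraph{Dropping the order condition.}
Stratified resampling \citep{kitagawa} takes $t_j=j-1+U_j$ with independent uniform $U_j$.
For this scheme, Theorem~\ref{thm:main} holds with $\Ko=1$ and without (A4).
Only~\eqref{eq:trap} needs replacing.
The values of $\varphi$ lie in a ball of radius $H/b_{\min}$ when $f=m$, and in an interval of length $1/b_{\min}-1/b_{\max}$ when $f=1$.
With $\Ko=1$, the radius in both cases is $V_f/(2\sqrt N)$.
Independence gives $\Var_k\sum_j\varphi(t_j)\le V_f^2/4$, which is all that the proof took from~\eqref{eq:trap}.

\paragraph{Why an exponential factor remains.}
Take tokens $\{0,1\}$, $B=1$ and $\tau=1$.
At the first $l-1$ positions, use the fixed probabilities $\pi=(1/4,3/4)$ and $q=(1/2,1/2)$, borrowed from Kim and Barke's variance example, so that $v=1/4$.
At the last position, both policies emit $1$ with probability $e^\theta/(1+e^\theta)$.
Let the reward be the last token, and set $\theta=0$.
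Then $m=1/4$ at every incomplete prefix, so (A4) holds, and $c_1=1/(4N)$.

All weights equal $\Wb_k$ after the check in round $k+1$, which gives $\e[\Wb_{l-1}^2]=(1+c_1)^{l-1}$ exactly.
Given the first $l-1$ rounds, $\gs$ has mean $\Wb_{l-1}/4$.
Therefore
\[
\e\norm{\gs-g}^2\ge\tfrac1{16}\bigl((1+c_1)^{l-1}-1\bigr).
\]
In this example the variance grows at the same exponential rate as the middle expression in~\eqref{eq:main}.
No bound linear in $l$ can hold at fixed $N$ under (A1)--(A4) alone.

\end{document}
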